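# Uniform Approximation with Random Bases by Greedy Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rahimi and Recht bounded the uniform error of approximating a mixture of Lipschitz ridge functions by K random ones. Their proof combines symmetrization, the Ledoux–Talagrand contraction theorem, and McDiarmid's inequality. This paper replaces the three by one elementary inequality and one pass through the sample, in which each basis function is kept if it lowers a potential and discarded otherwise. The only outside result used is Hoeffding's lemma for a bounded real random variable. The argument proves the theorem with a better constant than the published one, which the original proof misses by a factor of √2.**

## I. Introduction

Random sampling has long been the standard way to turn an integral of nonlinear functions into a short sum. In a Hilbert space, the error of the sum can be found by expanding a square. In the uniform norm, a bound that does not depend on the dimension takes more work. The main theorem of Rahimi and Recht [1, Theorem 3.2] is such a bound. They prove it by giving each sampled function its importance weight and applying the theory of empirical processes to the error.

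Their theorem, however, asks only that good weights exist. In this paper we use that freedom by allowing a weight to be zero. We visit the samples in order and keep or discard each according to a potential that anticipates the final error. Keeping a sample does not raise the potential on average, and the option to discard it confines the new potential to an interval of length one. These two facts give the theorem. The Appendix contains the complete proof.

## II. Related Work

Jones [2] and Barron [3] obtained $L_2$ error $O(1/\sqrt K)$ by adding one optimized basis function at a time. Our construction is also stagewise, but the functions arrive at random and the only decision is whether to use them.

The dimension-free uniform bounds that we know for Lipschitz nonlinearities go through Rademacher averages, as in [1] and in the later work of Gonon [4]. Both invoke the contraction theorem of Ledoux and Talagrand [5, Theorem 4.12]. The simplest version of this route known to us substitutes the inductive proof of contraction by Meir and Zhang [6]. Maurer [7, Lemma 7] extended their induction step to increments that are dominated in mean by those of a symmetric process. These are the closest precedents for Lemma 3.2 below, and its two-point comparison is theirs. We apply that comparison at a point chosen independently of the sample, which makes a preceding symmetrization unnecessary. A different way to avoid symmetrization, for sums with centered scalar multipliers, appears in [8].

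Our potential replaces the unseen samples by random noise. This idea is the random playout of Rakhlin, Shamir, and Sridharan [9], who also combine such potentials with martingale tail bounds. It is related to Raghavan's pessimistic estimators [10]. Discarding samples to reduce a uniform error is known in discrepancy theory as online thinning [11], [12]. We have not found these ideas applied to the theorem of [1].

## III. Approximation with Selected Random Features

Let $X\subset\mathbb R^d$ be compact, with $B=\sup_{x\in X}\|x\|_2$, and let $p$ be a probability density on $\Theta\subset\mathbb R^d$. As in [1], the class $\mathscr F$ consists of the functions

$$f(x)=\int_\Theta\alpha(\theta)\phi(\theta'x)\,d\theta\qquad\text{with}\qquad\|f\|_p:=\sup_\theta\left|\frac{\alpha(\theta)}{p(\theta)}\right|<\infty .$$

*Theorem 3.1:* Assume that $\phi:\mathbb R\to[-1,1]$ is $L$-Lipschitz and vanishes at $0$, and that $\mathbb E\theta'\theta<\infty$ for $\theta\sim p$. Let $f\in\mathscr F$ and $0<\delta<1$, and draw $\theta_1,\dots,\theta_K$ independently from $p$. With probability at least $1-\delta$, there are weights

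$$c_k\in\left\{0,\ \frac{\alpha(\theta_k)}{Kp(\theta_k)}\right\} \tag{1}$$

for which $\hat f(x)=\sum_{k=1}^Kc_k\phi(\theta_k'x)$ satisfies

$$\|\hat f-f\|_\infty\le\frac{\|f\|_p}{\sqrt K}\left(\sqrt{\tfrac12\log\tfrac1\delta}+4LB\sqrt{\mathbb E\theta'\theta}\right). \tag{2}$$

Theorem 3.2 of [1] allows arbitrary weights and asserts a strict inequality with $\log\frac1\delta$ in place of $\frac12\log\frac1\delta$. It therefore follows from (2). (In the trivial case $\|f\|_p=0$, both sides vanish and the inequality of [1] must be read as non-strict.)

For the proof, scale $f$ so that $\|f\|_p=1$. To write the uniform norm as a plain maximum, attach a sign to each point and work on $T=X\times\{-1,1\}$. Draw $\theta\sim p$ and two fair signs $\varepsilon,\eta$, all independent, and define three continuous functions on $T$:

$$F(x,s)=sf(x),\qquad g(x,s)=s\,\frac{\alpha(\theta)}{p(\theta)}\,\phi(\theta'x),\qquad w(x,s)=2L(\varepsilon+s\eta)\,\theta'x. \tag{3}$$

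Here $F$ is the target, $g$ is a random feature with $|g|\le1$ and $\mathbb Eg=F$, and $w$ is symmetric noise that is linear in $x$. Maxima of functions are taken over $T$. All those below are integrable, because $|w|\le4LB\|\theta\|_2$.

The following lemma says that the sampling error of one feature costs no more than one noise term.

*Lemma 3.2:* For every continuous $h:T\to\mathbb R$,

$$\mathbb E\max(h+F-g)\le\mathbb E\max(h+w). \tag{4}$$

This suggests how to judge a residual $h$ when $n$ samples are still to come. With $w_1,w_2,\dots$ independent copies of $w$, also independent of the sample, define the deterministic potential

$$U_n(h)=\mathbb E\max(h+w_1+\dots+w_n). \tag{5}$$

The weights in Theorem 3.1 come from minimizing this potential greedily.

## IV. Relationship to the Rademacher Complexity Proof

Written out in full, the proof in [1] works through the $K$ samples three times. Symmetrization exchanges them with a second sample. Contraction then removes $\phi$ from one term at a time, with a further step for the absolute value. Finally, McDiarmid's inequality applies Hoeffding's lemma along a Doob martingale.

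The proof here retains the two-point comparison, the variance of a linear sum, and Hoeffding's lemma, and needs only one recursion to combine them. It never forms the Rademacher average of the nonlinear class, and it has no separate stages for the expected error and the deviation from it.

The two proofs also reach different conclusions. Solving equations (18) and (25) of [1] gives the deviation term $\sqrt{2\log(1/\delta)}$, whereas the theorem there states $\sqrt{\log(1/\delta)}$. Our argument reproduces the former if every sample is kept, since the interval in (10) below then has length two. The option to discard halves that length.

The selection rule depends on $\alpha$, as the weights of [1] do, and we make no claim that it is cheap to compute.

## V. Examples

Two examples, neither needed for the proof, explain the constant in (2). In both, $X=\{e_1,e_2\}\subset\mathbb R^2$, the density $p$ is uniform on $[1,2]\times([-2,-1]\cup[1,2])$, and $\alpha=p$, so that $\|f\|_p=1$. Write $C=4LB\sqrt{\mathbb E\theta'\theta}$ and $Z_K=K^{-1/2}\sum_k\operatorname{sgn}(\theta_k'e_2)$. As $K\to\infty$, $Z_K$ converges in law to a standard normal variable $Z$.

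*a) Symmetric Ramps:* Let $\phi(z)=0.9\max(-1,\min(z,1))$. If every sample is kept, the error is $0.9|Z_K|/\sqrt K$. The probability of violating the bound stated in [1] therefore tends to

$$\Pr\left[0.9|Z|\ge\sqrt{\log(1/\delta)}+C\right]=\delta^{1/1.62+o(1)}\qquad(\delta\to0).$$

This exceeds $\delta$ when $\delta$ is small. So no analysis of the weights used in [1] can give the constant stated there.

*b) One-Sided Ramps:* Let $\phi(z)=\max(0,\min(z,1))$. Then $f(e_2)=\frac12$, and any weights of the form (1) give $\hat f(e_2)\le\frac12+Z_K/(2\sqrt K)$. If the factor $\frac12$ in (2) were replaced by a positive $\kappa<\frac12$, the failure probability as $K\to\infty$ would be at least

$$\Pr\left[-Z/2>\sqrt{\kappa\log(1/\delta)}+C\right]=\delta^{2\kappa+o(1)}\qquad(\delta\to0).$$

This again exceeds $\delta$ when $\delta$ is small. So $\frac12$ is the best factor for weights of the form (1).

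## Appendix

*a) Proof of Lemma 3.2:* Let $\mathbb E_\pm$ denote the average over $\varepsilon,\eta$ with $\theta$ fixed. For any $t=(x,s)$ and $u=(y,r)$ in $T$,

$$2|g(t)-g(u)|\le2L\max\big(|\theta'(x-y)|,\,|\theta'(sx-ry)|\big)=\mathbb E_\pm|w(t)-w(u)|. \tag{6}$$

If $s=r$, the inequality is the Lipschitz condition. If $s\ne r$, the maximum equals $|\theta'x|+|\theta'y|$, and we use $|\phi(z)|\le L|z|$. The equality is the identity $\mathbb E_\pm|\varepsilon a+\eta b|=\max(|a|,|b|)$.

Now let $u$ maximize $h+2F$. This point does not depend on $\theta$, so $\xi=2F(u)-2g(u)$ has mean zero. For every $t\in T$,

$$\begin{aligned}
2(h+F-g)(t)&\le h(t)+h(u)+2\big(g(u)-g(t)\big)+\xi\\
&\le\mathbb E_\pm\big[h(t)+h(u)+|w(t)-w(u)|\big]+\xi\\
&\le\mathbb E_\pm\big[\max(h+w)+\max(h-w)\big]+\xi .
\end{aligned} \tag{7}$$

The first line is the choice of $u$, and the second is (6). For the third, evaluate $h+w$ at whichever of $t,u$ has the larger value of $w$, and $h-w$ at the other. Maximize over $t$ and take expectations. Since $w$ and $-w$ have the same law, this gives (4). ∎

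*b) Proof of Theorem 3.1:* Applying the lemma to $h+w_1+\dots+w_n$ with the $w_i$ fixed, and then averaging over them, gives

$$\mathbb E\,U_n(h+F-g)\le U_{n+1}(h). \tag{8}$$

If $w_i$ is built from $\tilde\theta_i,\varepsilon_i,\eta_i$, then Cauchy–Schwarz and $\mathbb E\|\sum_{i=1}^K\varepsilon_i\tilde\theta_i\|_2^2=K\,\mathbb E\theta'\theta$ give

$$U_K(0)\le2LB\,\mathbb E\left(\Big\|\sum_{i=1}^K\varepsilon_i\tilde\theta_i\Big\|_2+\Big\|\sum_{i=1}^K\eta_i\tilde\theta_i\Big\|_2\right)\le4LB\sqrt{K\,\mathbb E\theta'\theta}. \tag{9}$$

Let $g_k$ be the feature in (3) built from $\theta_k$. Starting from $h_0=0$, let $h_k$ be whichever of

$$h_{k-1}+F-g_k\quad\text{(keep)},\qquad\qquad h_{k-1}+F\quad\text{(discard)}$$

has the smaller value of $U_{K-k}$, keeping in case of a tie. Set $c_k=\alpha(\theta_k)/(Kp(\theta_k))$ if the sample is kept and $c_k=0$ otherwise. Then $h_K(x,s)=sK(f(x)-\hat f(x))$, so the sequence $M_k=U_{K-k}(h_k)$ runs from $M_0=U_K(0)$ to $M_K=K\|\hat f-f\|_\infty$.

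Condition on $\theta_1,\dots,\theta_{k-1}$. This fixes the potential after discarding, $b_k=U_{K-k}(h_{k-1}+F)$. The potential after keeping has mean at most $M_{k-1}$ by (8), and is at least $b_k-1$ because $g_k\le1$. Since $M_k$ is the smaller of the two,

$$\mathbb E[M_k\mid\theta_1,\dots,\theta_{k-1}]\le M_{k-1},\qquad b_k-1\le M_k\le b_k. \tag{10}$$

Hoeffding's lemma [13] states that a random variable $Y$ with values in an interval of length one satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2/8}$. (The second derivative of $\log\mathbb Ee^{\lambda Y}$ is the variance of a law on that interval, so it is at most $\frac14$.) Applying it conditionally to $M_K,\dots,M_1$ in turn gives $\mathbb Ee^{\lambda M_K}\le e^{\lambda M_0+K\lambda^2/8}$ for $\lambda>0$. For $\tau>0$, Markov's inequality with $\lambda=4\tau/K$ then yields

$$\Pr\left[K\|\hat f-f\|_\infty\ge U_K(0)+\tau\right]\le e^{-2\tau^2/K}. \tag{11}$$

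Taking $\tau=\sqrt{(K/2)\log(1/\delta)}$ and inserting (9) proves (2). ∎
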